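# Auditing Private SGD from a Hidden Initialization: How Good Is the Best Test for a Wide ReLU Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagielski, Ullman and Oprea observed that their poisoning audit of DP-SGD weakens as the random initialization grows. We determine how much of this loss a better test can recover, for two-layer ReLU networks in an infinite-width limit where every gradient is clipped.

For full-batch training, let $\mu$ be the Gaussian privacy parameter given by composition, and let $\rho$ be the ratio of the accumulated privacy noise to the total standard deviation of a final weight. The best test on the final weights achieves $\Theta(\mu\sqrt\rho)$. Every test that makes two non-adaptive prediction queries, including the original one, achieves only $O(\mu\rho)$. For small $\rho$, three queries achieve $\Theta(\mu\sqrt\rho)$. As $\rho\to0$ and the number of steps grows, we find the optimal constant and show that the best $K$ non-adaptive queries lose a $\Theta(1/K)$ fraction of it, provided the input dimension is at least $K-1$.

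## 1 Introduction

An audit of differentially private stochastic gradient descent (DP-SGD) [ACG+16] inserts a record, called a *canary*, into the training set and tests the trained model for it. A successful test gives a lower bound on the privacy parameter. The ClipBKD audit of Jagielski, Ullman and Oprea [JUO20] places the canary $x$ in a direction where the data has little variance, and thresholds $f(x)-f(0)$, where $f$ is the trained model.

Their experiments on two-layer networks show a large effect of the initialization. On Fashion-MNIST, with a provable $\varepsilon$ of 16 and clipping norm 1, the audit certifies 2.16 from a fixed initialization and only 0.27 from a standard random one. They ask how far their attack can be pushed, and whether the initial randomness and the clipping norm can be brought into the privacy analysis.

The drop has two possible causes. The initialization may destroy information about the canary, or the test may overlook information that is still present. Telling these apart requires knowing the best possible test. For wide ReLU networks we show that both causes operate, and that they cost factors of the same order.

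### 1.1 Our Contributions

We study two-layer ReLU networks with both layers trained, a hidden Gaussian initialization, and only the final model released. All results are in the infinite-width limit of Section 2.1, in which every gradient is clipped.

A view of the model has *separation* $\mu'$ if detecting the canary from it is as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu',1)$. Let $s$ and $\tau$ be the per-coordinate standard deviations of the initialization and of the accumulated privacy noise, and let $\rho=\tau/\sqrt{s^2+\tau^2}$. Composition bounds the separation by $\mu$.

For full-batch training, on every dataset and for every nonzero canary, we obtain the following. The constants are limits as $\rho\to0$ and the number of steps tends to infinity, and queries are chosen in advance.

| View of the final model | Separation |
|---|---|
| The ClipBKD test | $\sqrt2\,\mu\rho$ |
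| Any two queries | at most $5\mu\rho$ |
| All the weights | $\mu_*=\mu\sqrt{c_0\rho}$, where $c_0=\frac{4(\sqrt2-1)}{3\pi}$ |
| The best $K\ge3$ queries, in input dimension at least $K-1$ | between $\mu_*\sqrt{1-\frac2K}$ and $\mu_*\sqrt{1-\frac1{K+1}}$ |

**What the Initialization Hides.** The canary moves the parameters along a path of length $\Delta=\mu\tau$. Composition gives separation $\Delta/\tau$. When $\tau\ll s$, treating the initialization as extra output noise would give about $\Delta/s$, and this is the order that ClipBKD measures. The true order is $\Delta/\sqrt{\tau s}$. The effective noise is therefore the *geometric mean* of the two sources of randomness.

**A Nearly Optimal Test.** Training on $x$ leaves a narrow peak in $f$ around $x$. The initialization gives $f$ a large random value and slope there, but it contributes much less to second differences. Two queries cannot cancel both the value and the slope, and three can.

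Our test compares $f(x)$ with the average of $f$ over a simplex of radius $\rho$ around $x$. In the limit above it attains 64% of $\mu_*$ with three queries and 91% with ten. It improves the separation of ClipBKD by an unbounded factor $\Theta(\rho^{-1/2})$ without changing the poisoned data, and no test improves it by a larger order.

**Minibatches.** For Poisson-sampled batches we bound the limiting privacy curve by that of an explicit Gaussian mixture, and we give the limiting behavior of our statistic. The optimality claims are for full batches only.

### 1.2 Related Work

**Tight Audits.** Later work obtains tight or nearly tight audits by strengthening the auditor, who sees intermediate iterates [NST+21, NHS+23], injects gradients [CBP25], chooses the initialization [AD24, FT24], or designs the loss [A24]. The closest analysis of the final model is that of Steinke et al. [SNG+25], who compute its exact privacy for linear losses and propose this as a heuristic for networks. Extended to a hidden initialization, that calculation gives $\mu\rho$. In our setting this underestimates the leakage by an unbounded factor.

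**Initialization and Privacy.** Hyland and Tople [HT19] study the intrinsic randomness of SGD empirically. Ye et al. [YZL+23] give privacy bounds for wide networks in which the initialization enters through gradient norms. Loo et al. [LHL+24] reconstruct training data from wide networks when the initialization is known. We know of no published result giving the geometric-mean rate or the bounds on queries above.

**Neighborhood Attacks.** Comparing a model's behavior at a point and at nearby points is an existing idea [JWK+21, MMJ+23, RZT26], as is inferring membership from input curvature [RSR24]. Our test belongs to this family. What we add is the choice of radius and the proof of near-optimality.

**Techniques.** We use the linearization of wide networks [JGH18] and the known ReLU kernels [CS09, BM19]. Our treatment of the likelihood ratio follows the approach of Le Cam and Yang [LY88] to local asymptotic normality under loss of information.

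## 2 Measuring Privacy in Wide Networks

### 2.1 Background

**The Network.** The parameters are $\theta=(\omega_1,\dots,\omega_m)$, with $\omega_j=(a_j,w_j)\in\mathbb R^{1+d}$. The network is
$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^mF_x(\omega_j),\qquad F_x(a,w)=a\,\langle w,x\rangle_+ .$$
A *query* $x'$ returns the real number $f_{\theta_T}(x')$.

The clean dataset is $D_0=\{(x_i,y_i)\}_{i=1}^n$, with $y_i=\pm1$. The poisoned dataset $D_1$ adds the canary $(x_0,y_0)=(x,1)$; the other label is symmetric. We take all inputs and queries to be unit vectors. By homogeneity, other fixed nonzero norms give the same limits, and the query $0$ always returns $0$.

**DP-SGD.** We train with the logistic loss from a hidden $\theta_0\sim\mathcal N(0,s^2I)$, $s>0$, for $T$ steps. The hyperparameters are the clipping norm $C$, learning rate $\eta$, noise multiplier $\sigma>0$, and a fixed batch normalizer $b$. Record $i$ is in batch $t$ when $B_{i,t}=1$, where the $B_{i,t}$ are independent Bernoulli$(q)$ variables. We write $B_t=B_{0,t}$ for the canary.

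Let $\lambda=\eta C/b$, and let $G_x(\theta)=\nabla_\theta f_\theta(x)/\|\nabla_\theta f_\theta(x)\|$, taken to be zero if the gradient vanishes. One step of DP-SGD is
$$\theta_t=\theta_{t-1}+\lambda\sum_ic_{i,t}\,G_{x_i}(\theta_{t-1})+\lambda\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I).\tag{1}$$
Here $|c_{i,t}|\le1$, and $c_{i,t}=y_iB_{i,t}$ whenever the gradient of record $i$ is clipped.

**Definition 2.1 (Wide limit).** Let $m\to\infty$ and $C\to0$, with the data and $s,\lambda,\sigma,q,T$ fixed.

For $C\propto m^{-1/2}$, this is a rescaling of the usual parametrization with initial variance $s^2/m$, inputs of norm $\sqrt m$, a fixed clipping norm, and learning rate proportional to $m^{-1/2}$.

**Scales.** Put
$$\mu=\frac{\sqrt T}\sigma,\quad \tau=\lambda\sigma\sqrt T,\quad v=s^2+\tau^2,\quad\rho=\frac\tau{\sqrt v},\quad p_t=\frac{T-t+1}T,\quad r_t=\sqrt{1-\rho^2p_t}.$$
Then $\lambda/\sqrt v=\mu\rho/T$.

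The *data-free run* $\theta^0_t$ uses the same $\theta_0$ and $Z_t$ as (1), with every $c_{i,t}=0$. Its units are independent Gaussian random walks. For one unit, let $X_t$ and $Y$ be its positions at times $t-1$ and $T$, each rescaled to be standard Gaussian. Their coordinatewise correlation is $r_t$.

**Privacy Curves.** The privacy curve of a pair of distributions is
$$\delta(\varepsilon)=\max_{j\in\{0,1\}}\sup_{\mathcal O}\big(P_j(\mathcal O)-e^\varepsilon P_{1-j}(\mathcal O)\big).$$
It is what an audit of this pair can certify with unlimited trials. A view has *separation* $\mu'$ if its curve converges pointwise, in the wide limit, to the curve of $\mathcal N(0,1)$ and $\mathcal N(\mu',1)$. For $q=1$, Gaussian composition [DRS22] bounds every separation by $\mu$.

**Kernels.** Inner products of functions are in $L^2$ of the standard Gaussian measure on $\mathbb R^{1+d}$. The arc-cosine formula [CS09] gives $\langle F_x,F_{x'}\rangle=k(\langle x,x'\rangle)$, where
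$$k(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{2\pi}.$$
Define $\kappa=(uk)'$ and $J=(u\kappa)'$. Explicitly,
$$\kappa(u)=\frac{\sqrt{1-u^2}+2u(\pi-\arccos u)}{2\pi},\qquad \kappa'(u)=\frac{u}{2\pi\sqrt{1-u^2}}+\frac{\pi-\arccos u}{\pi},$$
$$J(u)=\frac1{2\pi\sqrt{1-u^2}}+\frac{2u(\pi-\arccos u)}\pi .$$
Note also that $\mathbb E|\nabla F_x(Y)|^2=1$.

Let $U_rh(y)=\mathbb E\,h(ry+\bar rN)$, where $\bar r=\sqrt{1-r^2}$ and $N$ is standard Gaussian. This operator multiplies the degree-$j$ Hermite component $h^{(j)}$ by $r^j$. Hence
$$\psi_{x,r}=\partial_rU_rF_x$$
exists in $L^2$ for $0\le r<1$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma 1.** *The following hold.*

1. *If $h$ is a polynomial or some $F_{x'}$, then $\langle\psi_{x,r_t},h\rangle=\mathbb E\langle\nabla F_x(X_t),\nabla h(Y)\rangle$.*
2. *$\langle\psi_{x,r},F_{x'}\rangle=\kappa(r\langle x,x'\rangle)$ and $\langle\psi_{x,r},\psi_{x,r'}\rangle=J(rr')$.*
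3. *With $z=\langle w,x\rangle$,*
$$\psi_{x,r}(a,w)=a\Big[2rz\,\Phi(rz/\bar r)+\frac{\bar r^2-r^2}{\bar r}\,\varphi(rz/\bar r)\Big].$$

*Proof.* Both sides of part 1 equal $\sum_jjr_t^{j-1}\langle F_x^{(j)},h^{(j)}\rangle$. For part 2, differentiate the identities
$$\langle U_rF_x,F_{x'}\rangle=r\,k(r\langle x,x'\rangle),\qquad\langle U_rF_x,U_{r'}F_x\rangle=rr'k(rr').$$
For part 3, differentiate $U_rF_x=ra\,[rz\,\Phi(rz/\bar r)+\bar r\,\varphi(rz/\bar r)]$. ∎

### 2.2 The Best Possible Audit

We first describe the trained network. The proof is in Appendix A.

**Lemma 2.** *For any coefficients $|c_{i,t}|\le1$ in (1), possibly random, and any fixed query $x'$, as $m\to\infty$,*
$$\frac{f_{\theta_T}(x')}v=\frac{f_{\theta^0_T}(x')}v+\frac{\mu\rho}T\sum_{i,t}c_{i,t}\,\kappa(r_t\langle x_i,x'\rangle)+o_P(1).\tag{2}$$
*In the wide limit, all gradients are clipped with probability tending to one.*

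The next theorem, proved in Appendix B, reduces every audit to an orthogonal projection. Abbreviate $\psi_t=\psi_{x,r_t}$ and $\bar\psi=\frac1T\sum_t\psi_t$.

**Theorem 3.** *Suppose the auditor sees either the weights $\theta_T$ or the answers to a fixed finite set $Q$ of queries. Let $\Pi$ be the identity in the first case, and the projection onto $\operatorname{span}\{F_{x'}:x'\in Q\}$ in the second. Set*
$$\Sigma_{tt'}=(\mu\rho/T)^2\,\langle\Pi\psi_t,\Pi\psi_{t'}\rangle .$$
*In the wide limit the privacy curve converges. Its limit is at most the curve of $\mathcal N(0,I_T)$ and the mixture $\mathcal N(\Sigma^{1/2}B,I_T)$, where $B=(B_1,\dots,B_T)$. Equality holds if $q=1$ or $D_0$ is empty. In particular, for $q=1$ and every $D_0$, the separation is $\mu\rho\|\Pi\bar\psi\|$.*

For $q=1$, we write $\mu_*$ for the separation of the weights and $\mu_Q$ for that of the query set $Q$.

**Theorem 4 (Geometric mean).** *For full-batch training in the wide limit,*
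$$\mu_*^2=\frac{\mu^2\rho^2}{T^2}\sum_{t,t'}J(r_tr_{t'}).$$
*For all $T$ and $\rho$, we have $\frac13\mu\sqrt\rho\le\mu_*\le2\mu\sqrt\rho$. As $\rho\to0$ and $T\to\infty$,*
$$\frac{\mu_*^2}{\mu^2\rho}\to c_0=\frac{4(\sqrt2-1)}{3\pi}.$$

*Proof.* The formula follows from Theorem 3 and Lemma 1. We have
$$1-r_t^2r_{t'}^2=\rho^2(p_t+p_{t'}-\rho^2p_tp_{t'})\in[\rho^2p_t,\,2\rho^2].$$
The second term of $J$ lies in $[0,2]$ on $[0,1]$, so
$$\frac1{9\rho}\le J(r_tr_{t'})\le\frac1{2\pi\rho\sqrt{p_t}}+2.$$
Since $\frac1T\sum_tp_t^{-1/2}\le2$, both bounds follow. Moreover, uniformly in $T$,
$$\frac{\mu_*^2}{\mu^2\rho}=\frac1{2\pi T^2}\sum_{t,t'}(p_t+p_{t'})^{-1/2}+O(\rho).$$
This Riemann sum tends to $\frac1{2\pi}\iint_{[0,1]^2}(p+p')^{-1/2}\,dp\,dp'=\frac1{2\pi}\cdot\frac83(\sqrt2-1)=c_0$. ∎

## 3 Auditing with Queries

### 3.1 Two Queries Are Not Enough

The ClipBKD test queries $x$ and $0$. Since $\|F_x\|^2=\frac12$ and $\kappa(1)=1$, its full-batch separation is
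$$\sqrt2\,\mu\rho\cdot\frac1T\sum_t\kappa(r_t)=(\sqrt2+O(\rho))\,\mu\rho .$$
Moving the two queries elsewhere cannot improve this order.

**Theorem 5.** *For full-batch training in the wide limit, every set $Q$ of at most two non-adaptive queries has $\mu_Q\le5\mu\rho$.*

*Proof.* It suffices to show $\|\Pi\psi_t\|\le5$ for each $t$. We have $|\kappa|\le1$, so a single query gives at most $\sqrt2$.

Let $x',x''$ be two queries at angle $\alpha\in(0,\pi]$. The functions $h_\pm=F_{x'}\pm F_{x''}$ are orthogonal. Since $k\ge0$, we have $\|h_+\|\ge1$, and Lemma 1 gives $|\langle\psi_t,h_+\rangle|\le2$.

The part of $h_-$ that is odd in $w$ equals $a\langle w,x'-x''\rangle/2$. Therefore $\|h_-\|\ge\sin(\alpha/2)\ge\alpha/\pi$. Next,
$$\Big|\frac d{d\gamma}\kappa(\cos\gamma)\Big|=\frac{|\cos\gamma+2(\pi-\gamma)\sin\gamma|}{2\pi}\le1.2 .$$
The number $\arccos(r_t\langle x,x'\rangle)$ is the angle between $(x',0)$ and the unit vector $(r_tx,\bar r_t)$ in $\mathbb R^{d+1}$. It changes by at most $\alpha$ when $x'$ is replaced by $x''$. Thus $|\langle\psi_t,h_-\rangle|\le1.2\alpha$, and
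$$\|\Pi\psi_t\|^2\le4+(1.2\pi)^2<25.\qquad∎$$

### 3.2 The Simplex Test

Theorem 3 suggests what to measure. When $T$ is large and $\rho$ is small, the $r_t$ are almost evenly spaced in $[r_1,1]$. The average $\bar\psi$ of the derivatives $\partial_rU_rF_x$ is then nearly proportional to $F_x-U_{r_1}F_x$. This is the prediction at $x$ minus its average under a perturbation of size $\rho$. Algorithm 1 imitates that perturbation with finitely many inputs.

> **Algorithm 1: Simplex Test**
>
> **Data:** model $f$, canary $x$, ratio $\rho$, query budget $K$ with $3\le K\le d+1$, and a threshold.
>
> 1. Choose unit vectors $u_1,\dots,u_{K-1}\perp x$ with $\langle u_l,u_{l'}\rangle=-1/(K-2)$ for $l\ne l'$.
> 2. Set $x'_l=\sqrt{1-\rho^2}\,x+\rho\,u_l$.
> 3. Compute $A=f(x)-\frac1{K-1}\sum_lf(x'_l)$.
> 4. **Return** "canary present" if $A$ exceeds the threshold.

Let $h=F_x-\frac1{K-1}\sum_lF_{x'_l}$ and $\zeta=\sqrt{2(K-1)/(K-2)}$. The constants in $O(\cdot)$ below are absolute.

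**Theorem 6.** *Let $\rho$ be at most a sufficiently small absolute constant. In the wide limit, on $D_1$,*
$$\frac A{v\|h\|}=N_m+\sum_t\beta_tB_t+R+o_P(1),$$
*and on $D_0$ the same holds without the sum. Here $N_m$ converges in law to $\mathcal N(0,1)$ and is independent of the batches, and*
$$\beta_t=(1+O(\rho))\,\frac{\mu\sqrt\rho}T\sqrt{\frac3{4\pi(\zeta-1)}}\,\big(\sqrt{1+p_t}-\sqrt{p_t}\big).$$
*The contribution $R$ of the clean records satisfies the following.*

1. *If $q=1$, then $R$ can be taken to be the same constant on $D_0$ and $D_1$.*
2. *If the clean inputs are orthogonal to all the queries, then $R=0$.*
3. *If $|\langle x_i,x\rangle|\le1-\vartheta$ for all $i\ge1$, and $\rho\le\vartheta/4$, then $|R|=O(n\rho\,\vartheta^{-3/2})\cdot\mu\sqrt\rho$.*

*For $q=1$, the shift $\beta=\sum_t\beta_t$ is $\Theta(\mu_*)$ for every $T$. As $\rho\to0$ and $T\to\infty$,*
$$\frac{\beta^2}{\mu_*^2}\to\frac{\sqrt2-1}{\zeta-1}\ \ge\ 1-\frac2K .$$

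*Proof.* Apply (2) to each query. The data-free terms give $N_m$, which is a normalized sum of independent copies of $h(Y)$. It remains to compute $\|h\|$ and the contribution of each record.

*The noise.* We use the expansion
$$k(\cos\gamma)=\tfrac12\cos\gamma+\frac{\gamma^3}{6\pi}+O(\gamma^5).$$
Since $\sum_lu_l=0$, the first term contributes $\frac12(1-\sqrt{1-\rho^2})^2=O(\rho^4)$ to $\|h\|^2$. Up to factors $1+O(\rho^2)$, the angle between $x$ and $x'_l$ is $\rho$, and the angle between distinct $x'_l$ and $x'_{l'}$ is $\zeta\rho$. Hence
$$\|h\|^2=\frac{\rho^3}{6\pi}\Big(-2+\frac{K-2}{K-1}\zeta^3\Big)+O(\rho^4)=(1+O(\rho))\,\frac{(\zeta-1)\rho^3}{3\pi}.$$

*The canary.* By (2),
$$\beta_t=\frac{\mu\rho}{T\|h\|}\Big(\kappa(r_t)-\kappa\big(r_t\sqrt{1-\rho^2}\big)\Big).$$
Integrating $\kappa'$ over this interval, whose length is at most $\rho^2$, shows that the difference equals
$$\frac\rho{2\pi}\Big(\sqrt{p_t+r_t^2}-\sqrt{p_t}\Big)+O(\rho^2).$$
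Since $r_t^2=1-O(\rho^2)$ and $\sqrt{1+p_t}-\sqrt{p_t}\in[\sqrt2-1,1]$, we obtain the stated $\beta_t$.

*The clean records.* We have
$$R=\frac{\mu\rho}{T\|h\|}\sum_{i\ge1}\sum_tc_{i,t}\Big[\kappa(r_t\langle x_i,x\rangle)-\frac1{K-1}\sum_l\kappa(r_t\langle x_i,x'_l\rangle)\Big].$$
In case 1, all $c_{i,t}=y_i$ with probability tending to one. In case 2, every bracket vanishes.

In case 3, the arguments $r_t\langle x_i,x'_l\rangle$ differ from $r_t\langle x_i,x\rangle$ by at most $2\rho$, and their average differs from it by at most $\rho^2$. They all lie in $[-1+\vartheta/2,1-\vartheta/2]$, where $|\kappa'|+|\kappa''|=O(\vartheta^{-3/2})$. Taylor's theorem bounds each bracket by $O(\rho^2\vartheta^{-3/2})$, which gives the claim.

*The comparison.* The formula for $\beta_t$ gives $\beta=\Theta(\mu\sqrt\rho)$, which is $\Theta(\mu_*)$ by Theorem 4. Since $\int_0^1(\sqrt{1+p}-\sqrt p)\,dp=\frac43(\sqrt2-1)$,
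$$\frac{\beta^2}{\mu^2\rho}\to c_0\,\frac{\sqrt2-1}{\zeta-1}.$$
Finally, $\zeta\le\sqrt2\,\big(1+\frac1{2(K-2)}\big)$ implies $\zeta-1\le(\sqrt2-1)\frac K{K-2}$. ∎

Case 2 is the ideal situation for ClipBKD, in which the data has directions of zero variance. Cases 2 and 3 use only that $|c_{i,t}|\le1$ for the clean records. They therefore remain valid if those records have other losses or unclipped gradients.

### 3.3 Limits of Any Query Test

The $O(1/K)$ loss in Theorem 6 is necessary. Every query is homogeneous in the first-layer weights, while the optimal statistic $\bar\psi$ is not.

**Theorem 7.** *Consider full-batch training in the wide limit. Let $Q$ be a finite set of non-adaptive queries, and let $D$ be the dimension of the span of $Q\cup\{x\}$. As $\rho\to0$ and $T\to\infty$, uniformly in $Q$,*
$$\frac{\mu_Q^2}{\mu_*^2}\le1-\frac{c_1-o(1)}{D+3/8},\qquad c_1=\frac{3(2+\sqrt2)}8>1.28 .$$
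*In particular, for small $\rho$ and large $T$, any $K\ge1$ queries satisfy $\mu_Q^2/\mu_*^2\le1-1/(K+1)$.*

*Proof.* We construct a function that is orthogonal to every query and correlated with $\bar\psi$.

Let $w'$ be the projection of $w$ onto the span of $Q\cup\{x\}$. Let $z=\langle w,x\rangle$ and $g(z)=e^{-z^2/(2\rho^2)}$, and define
$$W=(|w'|^2-D-1)\,g(z)-zg'(z).$$
For $x'\in Q$, the function $H=\langle w,x'\rangle_+$ satisfies $\langle w',\nabla H\rangle=H$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E[HW]=\mathbb E\big[g\cdot(\langle w',\nabla H\rangle-H)\big]=0.$$
So $aW$ is orthogonal to every $F_{x'}$, and
$$\|\bar\psi\|^2-\|\Pi\bar\psi\|^2\ge\frac{\langle\bar\psi,aW\rangle^2}{\|W\|^2}.\tag{3}$$

*The denominator.* Write $W=(\chi-D+1)\,g+W_1$. Here $\chi=|w'|^2-z^2$ is a $\chi^2_{D-1}$ variable independent of $z$, and $W_1(z)=(z^2/\rho^2+z^2-2)\,g(z)$. Substituting $z=\rho y$ gives
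$$\|W\|^2=2(D-1)\,\mathbb Eg^2+\mathbb EW_1^2=(1+O(\rho^2))\,\varphi(0)\,\rho\int\big[2(D-1)+(y^2-2)^2\big]e^{-y^2}dy .$$
This equals $(1+O(\rho^2))\sqrt2\,\rho\,(D+3/8)$.

*The numerator.* Since $\psi_t$ depends only on $(a,z)$, we have $\langle\psi_t,aW\rangle=\langle\psi_t,aW_1\rangle$. Use part 3 of Lemma 1 with $\bar r_t=\rho\sqrt{p_t}$. The term containing $\Phi$ contributes at most $2\,\mathbb E|zW_1|=O(\rho^2)$ in absolute value. In the other term, substitute $z=\bar r_ty/r_t$. Uniformly in $t$, we get
$$\langle\psi_t,aW\rangle=\varphi(0)\int(2-p_ty^2)\,e^{-p_ty^2/2}\varphi(y)\,dy+O(\rho^2)=\varphi(0)\,\frac{2+p_t}{(1+p_t)^{3/2}}+O(\rho^2).$$
Since $\int_0^1(2+p)(1+p)^{-3/2}dp=\sqrt2$, it follows that $\langle\bar\psi,aW\rangle^2\to1/\pi$.

By Theorem 4, $\|\bar\psi\|^2=(c_0+o(1))/\rho$. Dividing (3) by this quantity proves the bound, with $c_1=1/(\sqrt2\,\pi c_0)$. The last statement follows from $D\le K+1$. ∎

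Since also $D\le d$, no finite number of non-adaptive queries avoids a loss of order $1/d$.

## 4 Discussion

**Sensitivity to Hyperparameters.** At fixed $T$ and $\sigma$, every separation above depends on the clipping norm and the initialization only through $\eta C/(bs)$. For small $\rho$, the separation of ClipBKD is proportional to this ratio. This agrees in direction with the trends in [JUO20]. The true separation, however, is proportional to the square root of the ratio. Enlarging the initialization a hundredfold makes the ClipBKD separation about 100 times smaller, but the true separation only about 10 times smaller.

Reducing the noise shows the difference most clearly. As $\sigma\to0$ with the other parameters fixed, the ClipBKD separation tends to the finite value $\sqrt2\,\lambda T/s$, while the three-query separation tends to infinity. An audit that levels off as the noise is removed is therefore not evidence that the initialization can replace the noise. This matters when audited privacy is itself used as a design target, as proposed in [MBZ+26].

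**Scope.** The leading terms $\sqrt2\rho$ and $\sqrt{c_0\rho}$ cross near $\rho=0.09$, so the improvement concerns runs whose accumulated noise is small relative to the initialization. For full batches with $b=n$ and the other hyperparameters fixed, $\rho=\Theta(1/n)$ and the improvement is of order $\sqrt n$.

The width tends to infinity first, and we prove no rate of convergence. The networks in [JUO20] have width 32, so our theorems do not predict their numerical results. Our upper bounds on leakage also rely on every gradient being clipped.

## 5 Conclusion and Future Directions

For full-batch training of wide, fully clipped ReLU networks with small $\rho$, the ClipBKD test falls short of the composition bound by a factor of order $1/\rho$. A factor of order $\rho^{-1/2}$ is due to the test, and one more query removes it. The remaining factor of order $\rho^{-1/2}$ is privacy that no test can remove. Several questions remain:

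- How wide must the network be for the three-query test to reach its limiting power?
- How does the geometric-mean rate change with depth, or when the network learns features?
- Can adaptive queries beat Theorems 5 and 7, and which query test is optimal for small batches?

## A Linearizing the Network

*Proof of Lemma 2.* By (1), $\|\theta_t-\theta_t^0\|\le L:=\lambda T(n+1)$ for all $t$.

Fix $t$ and a unit vector $x'$. Let $(a_j,w_j)$ be the units of $\theta^0_t$, and let $z_j=\langle w_j,x'\rangle$. Moving unit $j$ by $e_j$ changes $\nabla F_{x'}$ by at most $|e_j|+|a_j|\mathbf 1\{|z_j|\le|e_j|\}$. If $\|e\|\le L$ and $\alpha>0$, then at most $L^2/\alpha^2$ units have $|e_j|>\alpha$. Therefore
$$\sup_{\|e\|\le L}\big\|\nabla f_{\theta^0_t+e}(x')-\nabla f_{\theta_t^0}(x')\big\|^2\le\frac{2L^2}m+\frac2m\sum_ja_j^2\,\mathbf 1\{|z_j|\le\alpha\}+\frac{2L^2}{\alpha^2m}\max_ja_j^2 .$$
The right side converges in probability to a quantity that tends to $0$ with $\alpha$. So the left side is $o_P(1)$.

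By the law of large numbers, $\|\nabla f_{\theta^0_t}(x')\|^2$ converges to $s^2+t\lambda^2\sigma^2>0$. It follows that $\|G_{x'}(\theta_t)-G_{x'}(\theta_t^0)\|=o_P(1)$. Integrating the gradient along the segment from $\theta^0_T$ to $\theta_T$ now gives
$$f_{\theta_T}(x')=f_{\theta_T^0}(x')+\lambda\sum_{i,t}c_{i,t}\big\langle\nabla f_{\theta^0_T}(x'),\,G_{x_i}(\theta^0_{t-1})\big\rangle+o_P(1).$$
By the law of large numbers and Lemma 1, each inner product converges to
$$\sqrt v\;\mathbb E\langle\nabla F_{x'}(Y),\nabla F_{x_i}(X_t)\rangle=\sqrt v\,\kappa(r_t\langle x_i,x'\rangle).$$
This proves (2).

The same estimates show that each $f_{\theta_t}(x_i)$ is bounded in probability, and that $\|\nabla f_{\theta_t}(x_i)\|$ has a positive limit. The logistic gradient has norm $\|\nabla f_{\theta_t}(x_i)\|/(1+e^{y_if_{\theta_t}(x_i)})$. Since $C\to0$, this exceeds $C$ for all $i$ and $t$ with probability tending to one. ∎

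## B The Likelihood Ratio of the Final Model

We use the following fact twice.

**Lemma 8.** *Let $\Lambda_m>0$ be bounded in $L^2$, and let $\mathcal G_m$ be $\sigma$-fields. Suppose that*
$$\ln\Lambda_m=V_m+N_m-(\alpha+\gamma)/2+o_P(1),$$
*where $V_m$ is $\mathcal G_m$-measurable and bounded in probability. Suppose also that the conditional law of $N_m$ given $\mathcal G_m$ converges weakly, in probability, to $\mathcal N(0,\gamma)$. Then*
$$\mathbb E[\Lambda_m\mid\mathcal G_m]=e^{V_m-\alpha/2}+o_P(1).$$

*Proof.* Replacing $\Lambda_m$ by $\min(\Lambda_m,M)$ costs $O(1/M)$ in $L^1$, uniformly in $m$. The function $u\mapsto\min(e^u,M)$ is bounded and Lipschitz. So the conditional expectation of the truncated variable is within $o_P(1)$ of
$$\mathbb E_N\min\big(e^{V_m+N-(\alpha+\gamma)/2},M\big),\qquad N\sim\mathcal N(0,\gamma).$$
As $M\to\infty$, this tends to $e^{V_m-\alpha/2}$, uniformly for $V_m$ in bounded sets. ∎

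*Proof of Theorem 3.* By Lemma 2, setting $c_{i,t}=y_iB_{i,t}$ throughout changes both output laws by $o(1)$ in total variation. Each law is then a finite mixture of runs with deterministic arrays $c$, where $c_{0,t}=0$ on $D_0$.

Fix such an array. We compute its likelihood ratio against the data-free run, and all probabilities below refer to that run. For a function $h$, write $S_h=m^{-1/2}\sum_jh(Y_j)$, where $Y_j$ is the standardized final position of unit $j$.

**The trajectory.** Let $H_t=\sum_ic_{i,t}G_{x_i}(\theta^0_{t-1})$. The likelihood ratio of the whole trajectory is
$$\Lambda=\exp\Big(\sum_t\frac{\langle H_t,Z_t\rangle}\sigma-\sum_t\frac{\|H_t\|^2}{2\sigma^2}\Big).$$
Since $\|H_t\|\le n+1$, we have $\mathbb E\Lambda^2\le e^{T(n+1)^2/\sigma^2}$.

For a single unit, whose block of $Z_t$ we denote by $\xi_t$, put
$$\Xi=\frac1\sigma\sum_{i,t}c_{i,t}\langle\nabla F_{x_i}(X_t),\xi_t\rangle .$$
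This variable has mean zero and finite moments of all orders, and its terms with different $t$ are orthogonal. Apply the law of large numbers to the normalizing factors in $G_{x_i}$ and to $\|H_t\|^2$. This gives
$$\ln\Lambda=m^{-1/2}\sum_j\Xi_j-\tfrac12\mathbb E\,\Xi^2+o_P(1).$$

**The weights.** For a polynomial $h$, Gaussian integration by parts in $\xi_t$ gives
$$\mathbb E[\Xi\,h(Y)]=\frac\lambda{\sqrt v}\sum_{i,t}c_{i,t}\,\mathbb E\langle\nabla F_{x_i}(X_t),\nabla h(Y)\rangle .$$
Polynomials are dense in $L^2$, so part 1 of Lemma 1 shows that $\mathbb E[\Xi\mid Y]=\Psi_c(Y)$, where
$$\Psi_c=\frac{\mu\rho}T\sum_{i,t}c_{i,t}\,\psi_{x_i,r_t}.$$

Given the final weights, the variables $\Xi_j-\Psi_c(Y_j)$ are independent and centered. By the law of large numbers, their average conditional variance tends to $\mathbb E\,\Xi^2-\|\Psi_c\|^2$, and their average conditional third absolute moment has a finite limit. Lyapunov's central limit theorem therefore applies conditionally to their normalized sum. By Lemma 8, the likelihood ratio of the final weights is
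$$\exp\big(S_{\Psi_c}-\tfrac12\|\Psi_c\|^2\big)+o_P(1).$$
As a conditional expectation of $\Lambda$, it is bounded in $L^2$.

**The queries.** The answers are $vS_{F_{x'}}$ for $x'\in Q$. A linear relation among the $F_{x'}$ in $L^2$ holds pointwise by continuity, and so holds among the answers. We may therefore assume that the $F_{x'}$ are linearly independent.

Split $S_{\Psi_c}=S_{\Pi\Psi_c}+S_{\Psi_c-\Pi\Psi_c}$. The first term is a linear combination of the answers. By part 3 of Lemma 1, all the functions involved are linear in $a$. So, given the final first-layer weights, the second term and the answers are jointly centered Gaussian. Their covariance matrix converges in probability to a block-diagonal matrix whose block for the answers is invertible.

It follows that, given the first layer and the answers, the law of the second term converges weakly, in probability, to $\mathcal N(0,\|\Psi_c-\Pi\Psi_c\|^2)$. Averaging over the first layer gives the same statement conditional on the answers alone. A second use of Lemma 8 shows that the likelihood ratio of the view is
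$$\exp\big(S_{\Pi\Psi_c}-\tfrac12\|\Pi\Psi_c\|^2\big)+o_P(1).\tag{4}$$
With $\Pi$ the identity, (4) also covers the weights.

**The privacy curve.** By the multivariate central limit theorem, the ratios (4) converge in law, jointly over the finitely many arrays $c$. Their limits are the likelihood ratios of $\mathcal N(\Pi\Psi_c,I)$ against $\mathcal N(0,I)$, on the finite-dimensional span of the $\Pi\Psi_c$.

Let $\ell_0$ and $\ell_1$ be the mixtures of the view's likelihood ratios that correspond to $D_0$ and $D_1$. The privacy curve equals $\max_j\mathbb E(\ell_j-e^\varepsilon\ell_{1-j})_+$. The ratios are bounded in $L^2$, hence uniformly integrable. So the curve converges to that of the corresponding Gaussian mixtures.

In the limit, the observation is a sum of three independent terms:

- standard Gaussian noise;
- the canary's term $\frac{\mu\rho}T\sum_tB_t\,\Pi\psi_t$, present only on $D_1$;
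- the term of the clean records, which has the same law on both datasets.

The first two alone are equivalent to the pair in the theorem, because $\Sigma$ is the Gram matrix of the vectors $\frac{\mu\rho}T\Pi\psi_t$. Adding the third is post-processing, so it cannot increase the curve. If $q=1$ or $D_0$ is empty, the third term is deterministic and the curve is unchanged. For $q=1$ the canary's term is the fixed vector $\mu\rho\,\Pi\bar\psi$, so the separation is $\mu\rho\|\Pi\bar\psi\|$. ∎
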